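# On the Strength of Induction up to a Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leitsch, Lolić and Mahler compare proof schemata with a calculus for primitive recursive arithmetic in which every induction ends in a variable that is never strongly quantified. We ask which case distinctions this calculus can prove. Over the equality, successor and recursion axioms, together with any true Horn clauses, a set has a provably two-valued characteristic term exactly if it is eventually periodic, and the totality of $\le$ is unprovable. This remains so with arbitrary induction formulas. In particular, proof schemata cannot in general be translated into the calculus. One non-Horn axiom for $\le$ raises the class of such sets to exactly linear space. The quantifier-free part of this extension proves its own consistency, as a free-variable statement under a fixed-width Gödel numbering. No finite set of true quantifier-free axioms restores primitive recursive arithmetic.

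## 1 Introduction

A proof schema replaces an inductive proof by a recursively defined family of induction-free proofs, to which cut-elimination and Herbrand's theorem can be applied [12]. To find out which proofs can be analyzed in this way, one compares schemata with a calculus of arithmetic. In [10] this calculus is a version of primitive recursive arithmetic (PRA) with two restrictions. The conclusion of an induction is $F(n)$ for a variable $n$, and $n$ may not afterwards be the eigenvariable of a quantifier inference.

The first restriction is regarded there as inessential. However, the usual way from $F(n)$ to $F(t)$ leads through $\forall xF(x)$, and the second restriction blocks it. A schema has no such difficulty, because it may call a proof at a term. The following example shows the difference.

**Example 1.** Let $sg(0)=0$ and $sg(s(y))=1$, and consider
$$S(m)\colon\quad 0=0,\ 1=1\ \vdash\ sg(m)=0,\ sg(m)=1 .$$
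Both $S(0)$ and $S(s(m))$ follow from an axiom $A\vdash A$ by one rewriting step in the antecedent and weakenings. These two derivations form a proof schema with proof symbol $\delta$.

Now let $t(n)$ be a term which vanishes exactly on the primes. The single call $(\delta,\{m\leftarrow t(n)\})$ gives a proof schema of $S(t(n))$. This sequent says that the primality test $sg(t(n))$ answers $0$ or $1$.

In the calculus of [10], $S(m)$ follows by one induction, but substituting $t(n)$ for $m$ destroys that inference. We will see that $S(t(n))$ has no other proof either, whichever primitive recursive definition of $t$ is chosen.

Translations between schemata and arithmetic are studied in [4, 9, 10, 12]. The work closest to ours is that of Leivant [13] and of Ostrin and Wainer [15]. They separate induction variables from quantified variables and show that the provably terminating programs then compute elementary functions, or linear-space functions for restricted induction. In our setting every primitive recursive symbol is total from the start, so termination does not measure strength. We ask instead which quantifier-free statements about these symbols are provable.

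Consistency proofs for induction-free calculi of recursion equations have been carried out in Buss's theory $S^1_2$ [1, 2], recently also with propositional logic [3]. We borrow from [1, 2] the idea of approximate values. Other systems that prove a form of their own consistency are given in [8, 16, 18].

In this paper we show that, over true Horn axioms, induction up to a variable yields no case distinctions beyond thresholds and residues of single variables (Theorem 1). Hence the translation of schemata into the calculus, [10, Lemma 1], fails as stated. The opposite translation is not affected. The method also limits proof schemata with restricted calls (Theorem 2). We then add one non-Horn axiom. In the language of linear-space arithmetic, the extended calculus has exactly the quantifier-free theorems of that theory (Theorem 3), which leads to the consistency result (Theorem 4). Finally, no finite set of true quantifier-free axioms repairs the translation (Theorem 5).

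## 2 Schematic Language and the Calculus

Terms are built from variables, $0$, $s$ and defined function symbols. Each defined symbol $f$ has equations
$$f(\vec x,0)=h(\vec x),\qquad f(\vec x,s(y))=g(\vec x,y,f(\vec x,y)),\tag{1}$$
where $h$ and $g$ are terms in earlier symbols. A fresh symbol is always available for such a definition. We fix
$$\begin{aligned}p(0)&=0,& p(s(y))&=y,& x\dot-0&=x,& x\dot-s(y)&=p(x\dot-y),\\ x+0&=x,& x+s(y)&=s(x+y),& x\cdot0&=0,& x\cdot s(y)&=x\cdot y+x.\end{aligned}$$
Equality is the only predicate, and $x\le y$ abbreviates $x\dot-y=0$. We write numbers for numerals. A sequent is *true* if it holds in $\mathbb N$ for all values of its variables.

**Definition 1 (axioms).** The set $Ax$ consists of all instances of the equality axioms, of the equations (1), and of $s(x)=0\vdash$. A *clause* is a sequent of equations. It is *Horn* if its succedent has at most one member. The set of all true Horn clauses is denoted by $\mathcal H$; it contains $Ax$.

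**Definition 2 (the calculi).** Let $\mathcal A$ be a set of true quantifier-free sequents. The calculus $\mathbf{PRA}_v[\mathcal A]$ is **LK** with $Ax$ and all instances of $\mathcal A$ as additional initial sequents, and with the rule
$$\frac{\Gamma\vdash\Delta,F(0)\qquad\Gamma,F(y)\vdash\Delta,F(s(y))}{\Gamma\vdash\Delta,F(n)}\ ind$$
Here $F$ is quantifier-free, $y$ is not free in $\Gamma,\Delta,F(0)$, and $n$ is a variable, called the *induction variable*. The eigenvariable of $\forall_r$ or $\exists_l$ must not be the induction variable of an inference above it. If arbitrary formulas $F$ are admitted, we write $\mathbf{PA}_v[\mathcal A]$.

The calculus of [10] has a rewriting rule for (1) in place of $Ax$. That rule is derivable in $\mathbf{PRA}_v[\emptyset]$, so our unprovability results apply to it. Our provability results use $Ax$.

**Definition 3 (decided relation).** A calculus *decides* $R\subseteq\mathbb N^l$ if there is a term $t(\vec n)$, with value $0$ on $R$ and $1$ elsewhere, such that $\vdash t=0,\ t=1$ is provable.

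Ordinary PRA decides every primitive recursive relation.

We recall what we need about proof schemata [10]. A schema has finitely many ordered proof symbols $\delta$. Each has a sequent $S(\delta)$, an active parameter $m$ and passive parameters. The sequents $S(\delta)\{m\leftarrow0\}$ and $S(\delta)\{m\leftarrow s(m)\}$ have induction-free derivations from axioms and *calls* $S(\delta')\Psi$. Here $\delta'<\delta$, and $\Psi$ replaces parameters by terms whose variables are parameters. The second derivation may also use $S(\delta)$ as a leaf. Quantifiers may occur anywhere, but parameters are never eigenvariables.

## 3 Induction over Horn Axioms

If a clause follows from Horn axioms by logic alone, then so does one of its Horn subclauses. McKinsey [14] proved this by taking a product of counterexamples. We extend his argument to proofs with induction.

Fix $k\ge1$ and let $\mathbb N^k$ carry the componentwise operations. It satisfies $\mathcal H$. It does not satisfy induction for $k\ge2$: for instance, $(0,1)$ is neither zero nor a successor. We will show that any given induction still reaches all tuples whose components are sufficiently alike.

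**Definition 4 (colorings and boxes).** A *coloring* is a map $\tau$ from $\mathbb N$ to a finite set. We put
$$N_\tau=\{x\in\mathbb N^k\mid\tau(x_1)=\dots=\tau(x_k)\}.$$
For $q\ge1$ let $i\equiv_qj$ mean that $i=j$, or that $i,j\ge q$ and $q$ divides $i-j$. A *$q$-box* is a product of $\equiv_q$-classes.

Every eventually periodic coloring is constant on the $\equiv_q$-classes for some $q$. The first lemma is the finite case of the Feferman–Vaught theorem [7].

**Lemma 1.** *For every formula $F(x,\vec v)$ there is a number $r$ with the following property. For all values of $\vec v$ in $\mathbb N^k$ there are maps $\alpha_1,\dots,\alpha_k\colon\mathbb N\to\{1,\dots,r\}$ such that the truth of $F(x,\vec v)$ in $\mathbb N^k$ depends only on $(\alpha_1(x_1),\dots,\alpha_k(x_k))$.*

*Proof.* Every formula is equivalent in $\mathbb N^k$ to a Boolean combination of statements that each concern a single coordinate. This is clear for equations and is preserved by the connectives. An existential quantifier distributes over a disjunctive normal form, and then over the conditions on different coordinates. Let $\alpha_i(j)$ record the truth values of the statements about coordinate $i$ when $x_i=j$. ∎

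The next lemma is the main step. It uses the subset construction for finite automata.

**Lemma 2.** *For every formula $F(x,\vec v)$ and coloring $\tau$ there is a coloring $\tau'$, eventually periodic if $\tau$ is, such that the following holds in $\mathbb N^k$ for all $\vec v$. If $F(0)$, and $F(y)\to F(s(y))$ for all $y\in N_\tau$, then $F(n)$ for all $n\in N_{\tau'}$.*

*Proof.* Take $r$ from Lemma 1. There are finitely many nondeterministic automata with states $1,\dots,r$, one initial state, and the colors of $\tau$ as letters. Let $w_j$ be the word $\tau(0)\cdots\tau(j-1)$. Let $\tau'(j)$ list, for each of these automata, the set of states reachable on $w_j$. Since $\tau'(j+1)$ is determined by $\tau'(j)$ and $\tau(j)$, the coloring $\tau'$ is eventually periodic if $\tau$ is.

Fix $\vec v$ satisfying the hypothesis, and take the maps $\alpha_i$. Let $\mathfrak A_i$ be the automaton with initial state $\alpha_i(0)$ and transitions
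$$\alpha_i(j)\xrightarrow{\ \tau(j)\ }\alpha_i(j+1)\qquad(j\in\mathbb N).$$
Call a tuple of states *good* if it equals $(\alpha_1(x_1),\dots,\alpha_k(x_k))$ for some $x$ satisfying $F$. The tuple of initial states is good.

Suppose that, from a good tuple, all $k$ automata make a transition with the same letter. Let these transitions come from $j_1,\dots,j_k$. Then $y=(j_1,\dots,j_k)$ lies in $N_\tau$ and satisfies $F$ by Lemma 1. So $F(s(y))$ holds, and the new tuple is good. Hence every tuple of states reachable on a common word is good.

Now let $n\in N_{\tau'}$. The state $\alpha_i(n_i)$ is reachable in $\mathfrak A_i$ on $w_{n_i}$. As $\tau'(n_i)=\tau'(n_1)$, it is also reachable on $w_{n_1}$. Thus $(\alpha_1(n_1),\dots,\alpha_k(n_k))$ is good, and $F(n)$ holds. ∎

**Lemma 3.** *For every $\mathbf{PA}_v[\mathcal H]$-proof $\pi$ there is an eventually periodic coloring $\tau$ such that the end-sequent holds in $\mathbb N^k$ under every assignment that maps the induction variables of $\pi$ into $N_\tau$.*

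*Proof.* We use induction on $\pi$. For an initial sequent take a constant coloring. For an **LK**-inference take the common refinement of the colorings of the premises. In the case of $\forall_r$ and $\exists_l$ the eigenvariable is not an induction variable of the subproof, so the premise holds for all its values.

For $ind$, let $\tau$ serve both premises, take $\tau'$ from Lemma 2, and use the common refinement of $\tau$ and $\tau'$. Consider an admissible assignment making $\Gamma$ true and all of $\Delta$ false. The left premise gives $F(0)$. The right premise gives $F(y)\to F(s(y))$ for every value of $y$ in $N_\tau$. Lemma 2 gives $F(n)$. ∎

**Theorem 1.** *For a clause $\Gamma\vdash\Delta$ with variables $n_1,\dots,n_l$ the following are equivalent.*

1. *It is provable in $\mathbf{PRA}_v[\mathcal H]$.*
2. *It is provable in $\mathbf{PA}_v[\mathcal H]$.*
3. *There is a $q$ such that, for every $q$-box $B\subseteq\mathbb N^l$, some Horn clause $\Gamma\vdash\Delta_B$ with $\Delta_B\subseteq\Delta$ holds throughout $B$.*

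*Proof.* Clearly 1 implies 2. Assume 2. If $\Delta$ is empty, 3 follows from soundness in $\mathbb N$. Otherwise let $\Delta$ be $D_1,\dots,D_k$. Take $\tau$ from Lemma 3 for this $k$, and choose $q$ such that $\tau$ is constant on the $\equiv_q$-classes.

Suppose 3 fails for a $q$-box $B$. For each $i$ choose a point $\vec m^{\,i}\in B$ at which $\Gamma$ holds and $D_i$ fails. Assign $(m^1_j,\dots,m^k_j)$ to $n_j$, and $0$ to all other variables. These values lie in $N_\tau$. In $\mathbb N^k$ they make $\Gamma$ true and every $D_i$ false, contradicting Lemma 3.

Assume 3. Choose a term $u$ with $u(i)=i+1$ for $i<2q-1$ and $u(2q-1)=q$. Define $c(0)=0$ and $c(s(y))=u(c(y))$, so that $c(n)$ is the least member of the $\equiv_q$-class of $n$. True variable-free equations follow from $Ax$ by evaluation. Therefore one induction proves
$$\vdash c(n)=0\lor\dots\lor c(n)=2q-1.\tag{2}$$
For the box $B$ with least point $(i_1,\dots,i_l)$, the clause
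$$c(n_1)=i_1,\ \dots,\ c(n_l)=i_l,\ \Gamma\ \vdash\ \Delta_B$$
belongs to $\mathcal H$. These clauses, together with (2) for each $n_j$, give $\Gamma\vdash\Delta$ by propositional logic. ∎

**Corollary 1.** *Let $\mathcal A\subseteq\mathcal H$. Both $\mathbf{PRA}_v[\mathcal A]$ and $\mathbf{PA}_v[\mathcal A]$ decide exactly the relations that are unions of $q$-boxes for some $q$. In particular, they decide a subset of $\mathbb N$ exactly if it is eventually periodic. Neither proves $\vdash n\le m,\ m\le n$ or the sequent $S(t(n))$ of Example 1.*

*Proof.* If $\vdash t=0,\ t=1$ is provable, then $t$ is constant on the $q$-boxes for some $q$, by Theorem 1. Conversely, a union of $q$-boxes has a characteristic term $u'(c(n_1),\dots,c(n_l))$. It is provably two-valued by (2) and evaluation, which need only $Ax$.

Condition 3 fails for $\vdash n\le m,\ m\le n$ on every box $C\times C$ with $C$ infinite. It fails for $S(t(n))$ because the set of primes is not eventually periodic. ∎

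This locates the gap in [10, Lemma 1]. There a call is replaced by an instance $\xi\Psi$ of a proof $\xi$, but the calculus is not closed under substitution.

The same method shows which calls a schema needs.

**Theorem 2.** *Let $\mathcal D$ be a proof schema with axioms from $\mathcal H$ and with arbitrary quantifiers.*

1. *If the terms in its calls use only parameters and $0,s,p,+,\cdot$, and its end-sequent is a clause, then this clause satisfies condition 3 of Theorem 1.*
2. *If each term in its calls contains at most one parameter, then its end-sequent is not $\vdash n\le m,\ m\le n$ for distinct parameters $n,m$. Here the terms may contain any function symbols.*

*Proof.* We show, along the order of proof symbols, that each $\delta$ has a coloring $\tau_\delta$ such that $S(\delta)$ holds in $\mathbb N^k$ whenever all parameters lie in $N_{\tau_\delta}$. In case 1 the coloring will be eventually periodic.

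Consider a term $t$ in a call to $\delta'$. We need a coloring $\tau$ such that $t$ maps arguments from $N_\tau$ into $N_{\tau_{\delta'}}$. In case 2 take $\tau_{\delta'}\circ t$. In case 1 a suitable $\equiv_q$ will do, because $\equiv_q$ is a congruence for $s,+,\cdot$, and $i\equiv_{2q}j$ implies $p(i)\equiv_qp(j)$.

Let $\tau$ refine these colorings for all calls made by $\delta$. Let $F(m)$ be the formula expressing $S(\delta)$, universally closed over the variables that are not parameters. For parameters in $N_\tau$, the two derivations of $\delta$ give $F(0)$ and $F(m)\to F(s(m))$. So we can take for $\tau_\delta$ the common refinement of $\tau$ and the coloring $\tau'$ of Lemma 2.

Part 1 now follows as in Theorem 1. For part 2 let $k=2$ and choose $i\ne j$ of the same color. Then $n=(i,j)$ and $m=(j,i)$ falsify the sequent. ∎

Theorem 2 does not concern the schemata of [11], whose recursion can branch on comparisons between parameters.

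## 4 Simulation of Linear-Space Arithmetic

Since comparison is what is missing, we add one recursion clause for it:
$$O\colon\quad x\le s(y)\ \vdash\ x\le y,\ x=s(y).$$

**Definition 5 (linear-space arithmetic).** Let $L$ be the least language that contains $0,s,p,\dot-,+,\cdot$ and every symbol defined by
$$f(\vec x,0)=h(\vec x),\qquad f(\vec x,s(y))=u(\vec x,y)\dot-g(\vec x,y,f(\vec x,y))\tag{3}$$
from $L$-terms $h,u,g$. The first-order theory **LSA** has the $L$-instances of $Ax$ and $O$, and the induction axioms for quantifier-free $L$-formulas.

As $\min(w,u)=u\dot-(u\dot-w)$, scheme (3) is limited recursion. Thus **LSA** is the arithmetic of Grzegorczyk's class $\mathcal E^2$ [5], and the relations defined by $L$-terms are those computable in linear space [17]. We use the standard facts that **LSA** has terms for bounded search, bounded sums and characteristic functions of bounded formulas, and that it proves induction for bounded formulas.

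We will translate from **LSA** to $\mathbf{PRA}_v[O]$ and back. First we describe provability semantically.

**Definition 6 (grounded set).** Let $M$ be a model of $Ax$. A set $X\subseteq M$ is *grounded* if the following holds for every quantifier-free $F(x)$ with parameters from $M$: whenever $F(0)$ and $\neg F(m)$ for some $m\in X$, there is a $y\in X$ with $F(y)$ and $\neg F(s(y))$. Unions of grounded sets are grounded, so there is a largest one, $I(M)$. It contains $0$.

**Lemma 4.** *For a quantifier-free sequent $S$ the following are equivalent: (a) $S$ is provable in $\mathbf{PRA}_v[\mathcal A]$; (b) $S$ has a quantifier-free proof in this calculus; (c) $S$ holds in every model $M$ of $Ax\cup\mathcal A$ under all assignments into $I(M)$.*

*Proof.* Clearly (b) implies (a). That (a) implies (c) is shown as in Lemma 3, with $I(M)$ in place of $N_\tau$.

Suppose (b) fails for $S\colon\Gamma\vdash\Delta$. Call a finite set $\Phi$ of quantifier-free formulas consistent if $\Phi\vdash$ has no quantifier-free proof. Starting from $\Gamma\cup\neg\Delta$, we build a chain of consistent sets. For each quantifier-free $G$ we add $G$ or $\neg G$. For each quantifier-free $F(x)$ and variable $n$ we add one of
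$$\{\neg F(0)\},\qquad\{F(n)\},\qquad\{F(y),\neg F(s(y))\}\quad(y\text{ fresh}).$$
One of the three is consistent with the current set $\Phi$, for otherwise $ind$ and a cut would prove $\Phi\vdash$.

The union of the chain determines a term model of $Ax\cup\mathcal A$. In it the classes of the variables form a grounded set, and they falsify $S$. ∎

**Lemma 5.** *If $M$ satisfies $Ax$ and $O$, then $I=I(M)$ is closed under the functions of $L$ and is a model of **LSA**.*

*Proof.* By definition, quantifier-free induction holds on $I$. To prove closure under a function it suffices to place its values in a grounded set.

*Successor.* The set $I\cup s(I)$ is grounded. Indeed, let $F(0)$ and $\neg F(s(m))$ with $m\in I$. If $F(m)$, take $y=m$. Otherwise use that $I$ is grounded.

*Addition.* The set $\{a+b\mid a,b\in I\}$ contains $I$ and is grounded. Let $F(0)$ and $\neg F(a+b)$. If $\neg F(a)$, use that $I$ is grounded. Otherwise apply groundedness of $I$ to $F(a+x)$.

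*Multiplication.* The set $\{a\cdot b+c\mid a,b,c\in I\}$ is grounded. Let $F(0)$ and $\neg F(a\cdot b+c)$. If $F(a\cdot b)$, use the formula $F(a\cdot b+x)$. Otherwise there is a $y\in I$ with $F(a\cdot y)$ and $\neg F(a\cdot y+a)$, and we are in the previous case.

*Order.* If $w\in M$, $a\in I$ and $w\le a$, then $w\in I$. Indeed, if $w\le0$ then $w=0$. Otherwise there is a $y\in I$ with $w\not\le y$ and $w\le s(y)$, and $O$ gives $w=s(y)$.

*Subtraction.* Induction on $a\in I$ gives $p(w)\dot-a=p(w\dot-a)$ for every $w\in M$. Hence $w\le a$ implies $p(w)\le a$. It also follows that $s(a)\dot-s(a)=a\dot-a$, so $a\le a$ by induction. Induction on $b\in I$ now gives $a\dot-b\le a$. So $I$ is closed under $\dot-$, and hence under $p$.

*Limited recursion.* Let $f$ be defined by (3), where $I$ is closed under $h,u,g$, and let $\vec a\in I$. Consider
$$F(y)\colon\quad f(\vec a,y)=h(\vec a)\ \lor\ f(\vec a,y)\le u(\vec a,p(y)).$$
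Clearly $F(0)$ holds. For $y\in I$, $F(y)$ implies $f(\vec a,y)\in I$. Then $g(\vec a,y,f(\vec a,y))\in I$, and so $f(\vec a,s(y))\le u(\vec a,y)$, which gives $F(s(y))$. Thus $F$ holds on $I$, and $I$ is closed under $f$.

As an $L$-substructure of $M$, the set $I$ inherits the universal axioms. It satisfies the induction axioms because it is grounded. ∎

For the converse we must interpret, inside **LSA**, proofs that use symbols of arbitrary growth. We use the lazy natural numbers (see [6]) with a modified successor. Let
$$\mathbb D=\mathbb N\cup\{\bot_0,\bot_1,\dots\}\cup\{\infty\},$$
where $\bot_j$ is read as "at least $j$". We order $\mathbb D$ by $\bot_i\sqsubseteq\bot_j$ and $\bot_i\sqsubseteq j$ for $i\le j$, and by $\bot_i\sqsubseteq\infty$. Numbers and $\infty$ are maximal. Every $y\notin\{0,\bot_0\}$ has a predecessor $y^-$, given by $(j+1)^-=j$, $\bot_{j+1}^-=\bot_j$ and $\infty^-=\infty$.

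**Definition 7 (truncated structures).** Let $a\le b\le\omega$. The structure $M_{a,b}$ has domain $\mathbb D$ and interprets $s$ by the map $\sigma$ with $\sigma(\infty)=\infty$ and
$$\sigma(\bot_j)=\begin{cases}\bot_{j+1}&j<b\\ \infty&j\ge b\end{cases}\qquad\sigma(j)=\begin{cases}j+1&j<a\\ \sigma(\bot_j)&j\ge a.\end{cases}$$
A symbol defined by (1) is interpreted by $f(\vec x,0)=h(\vec x)$, $f(\vec x,\bot_0)=\bot_0$ and
$$f(\vec x,y)=g(\vec x,y^-,f(\vec x,y^-))\tag{4}$$
for $y\notin\{0,\bot_0,\infty\}$. The value $f(\vec x,\infty)$ is the supremum of the chain $w_0=\bot_0$, $w_{i+1}=g(\vec x,\infty,w_i)$. We put $\mathbb D_{a,b}=\{j\mid j\le a\}\cup\{\bot_j\mid j\le b\}\cup\{\infty\}$.

**Lemma 6.**

1. *All functions of $M_{a,b}$ are well defined and monotone, and (4) holds also for $y=\infty$.*
2. *If $a\le a'\le b'\le b$, then the value of a term in $M_{a,b}$ is $\sqsubseteq$ its value in $M_{a',b'}$.*
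3. *If $a\le a'$ and $b\le b'$, then $\mathbb D_{a',b'}$ is closed under the functions of $M_{a,b}$.*

*Proof.* For $\sigma$ the claims follow by inspection. Assume them for $h$ and $g$. Then the $w_i$ form a chain. If it becomes constant, its supremum is a fixed point of $g(\vec x,\infty,\cdot)$. Otherwise its only upper bound is $\infty$, and $g(\vec x,\infty,\infty)$ is an upper bound. In both cases (4) holds at $\infty$.

Monotonicity in $\vec x$ and claims 2 and 3 follow by induction along the recursion and along the chain. For monotonicity in $y$ we show, by induction on $i$, that $\bot_i\sqsubseteq y$ implies $f(\vec x,\bot_i)\sqsubseteq f(\vec x,y)$. The case $i=0$ is trivial. If $\bot_{i+1}\sqsubseteq y$, then $\bot_i\sqsubseteq y^-$, and we apply (4) on both sides. ∎

On $\mathbb D_{a,b}$ the equations (1) can fail only at $y=a$ and $y=\bot_b$. We choose $a$ and $b$ so that a given proof avoids these two points.

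**Definition 8 (safe pair).** Let $\pi$ be a quantifier-free proof and $r\in\mathbb N$. An *instance* is a term or subterm of $\pi$ together with an assignment of numbers $\le r$ to the variables of $\pi$. Let $R$ be the number of instances; for fixed $\pi$ it is a polynomial in $r$. A pair $(a,b)$ with $r<a\le b\le\omega$ and $a$ finite is *safe* if no instance has the value $a$ or $\bot_b$ in $M_{a,b}$. For $b=\omega$ only the value $a$ is excluded.

**Lemma 7.** *If $\pi$ is a quantifier-free $\mathbf{PRA}_v[O]$-proof and $(a,b)$ is safe, then every sequent of $\pi$ holds in $M_{a,b}$ under all assignments of numbers $\le r$.*

*Proof.* The equality axioms hold in any structure, and $\sigma$ never takes the value $0$. Every instance has a value $y\in\mathbb D_{a,b}\setminus\{a,\bot_b\}$, and for such $y$ we have $\sigma(y)^-=y$. By (4), the instances of (1) that occur in $\pi$ hold.

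For $O$, note that $p$ maps non-numbers to non-numbers and that $x\dot-y=\bot_0$ if $y$ is not a number. So $x\dot-\sigma(y)=0$ forces $x$ and $\sigma(y)$ to be numbers. Then $y$ is a number and $\sigma(y)=y+1$. As $\dot-$ is standard on numbers, $O$ holds.

The propositional and structural rules preserve truth. For $ind$, fix an assignment making $\Gamma$ true and all of $\Delta$ false. Since $\sigma(j)=j+1$ for $j<r$, the premises give $F(j)$ for all $j\le r$ by induction. ∎

**Lemma 8.** *For every $B\ge r$ there is a safe pair with $B<a\le b\le B+4R+2$. There is also a safe pair $(a,\omega)$ with $a\le r+R+1$.*

*Proof.* Fix an instance. For fixed $b$ its value increases with $a$, by Lemma 6(2). Since numbers are maximal, the value equals $a$ for at most one $a$. This proves the second claim.

For fixed $a$ the value decreases as $b$ grows, so it equals $\bot_b$ for at most one $b$. Let $a$ range over the $2R+1$ numbers following $B$, and $b$ over the next $2R+1$ numbers. Each instance excludes at most $2(2R+1)$ pairs, and $2R(2R+1)<(2R+1)^2$. ∎

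**Theorem 3.** *A quantifier-free $L$-sequent is provable in $\mathbf{PRA}_v[O]$ if and only if it is provable in **LSA**. The relations decided by $\mathbf{PRA}_v[O]$, by terms of the full language, are exactly the linear-space relations.*

*Proof.* If **LSA** proves $S$, then $\mathbf{PRA}_v[O]$ proves $S$ by Lemmas 4 and 5. In particular, all linear-space relations are decided.

Conversely, let the $L$-sequent $S$ be provable in $\mathbf{PRA}_v[O]$. By Lemma 4 it has a quantifier-free proof $\pi$. Code $\mathbb D_{K,K}$ by the numbers below $2K+3$. For $a\le b\le K$ this set is closed under the functions of $M_{a,b}$, and the chains $w_i$ are constant after $K+1$ steps. So each of the finitely many symbols involved in $\pi$ is interpreted on $\mathbb D_{K,K}$ by an $L$-term with additional arguments $a,b,K$, obtained by limited recursion. For these structures, the proofs of Lemmas 6 and 7 and of the first claim of Lemma 8 use only bounded induction and counting. They are therefore proofs in **LSA**.

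For each $L$-term $u$ there is a polynomial $B_u$ such that, provably in **LSA**, $u$ has its ordinary value in $M_{a,b}$ whenever its arguments are at most $r$ and $a\ge B_u(r)$. This follows along the definitions, by induction on the recursion argument: all intermediate values have provable polynomial bounds, and $\sigma$ is the true successor below $a$.

Now argue in **LSA**. Given values for the variables of $S$, let $r$ bound them. Choose $B\ge r$ above $B_u(r)$ for all terms $u$ of $S$. Lemma 8 gives a safe pair, and $S$ holds in $M_{a,b}$ by Lemma 7. Its terms have their ordinary values there, so $S$ holds.

Finally, let $\vdash t=0,\ t=1$ have a quantifier-free proof, where $t$ is arbitrary. Given arguments with maximum $r$, put $K=r+R+1$ and take a safe pair $(a,\omega)$ with $a\le K$. By Lemma 7 the value of $t$ in $M_{a,\omega}$ is $0$ or $1$, hence maximal. By Lemma 6(2) it equals the value in $M_{\omega,\omega}$, which is the true value. It also equals the value in $M_{K,K}$, which is computed by an $L$-term. ∎

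## 5 Consistency

If every variable is given the value $0$, the conclusion of an induction up to a variable says the same as its left premise. Together with Theorem 3, this has an unexpected consequence.

We write a quantifier-free proof as a string, listing first the definitions of its function symbols in their order and then its sequents. A string of $\ell$ symbols is coded with fixed width: its Gödel number $x$ is the pair of a base $\beta\ge\ell$ and the number whose base-$\beta$ digits are $1$ followed by the symbols. Thus $\ell^\ell\le x$.

Let $Con(x)$ be the quantifier-free $L$-formula which states, by the usual bounded syntactic checks, that $x$ does not code a quantifier-free $\mathbf{PRA}_v[O]$-proof of the empty sequent. Such proofs may contain cuts, inductions and arbitrary primitive recursive symbols.

**Theorem 4.** *The sequent $\vdash Con(n)$ has a quantifier-free $\mathbf{PRA}_v[O]$-proof.*

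*Proof.* By Theorem 3 and Lemma 4 it suffices to prove $Con(x)$ in **LSA**. Suppose $x$ codes such a proof $\pi$, of length $\ell\ge2$. Put $r=B=0$ and $K=4\ell+2$; then $R\le\ell$. As $\pi$ is now variable, we need a single $L$-term that evaluates all its symbols and terms on $\mathbb D_{K,K}$.

Call an element of $\mathbb D_{K,K}$, a counter up to $K+2$, or a position in the string a *cell*. A cell has $\ell^{O(1)}$ possible contents. So a list of $O(\ell)$ cells is coded by a number below $x^{O(1)}$.

Run the recursive procedure of Definition 7 with a stack. The frame for $f$ holds its arguments, a loop counter, the current value, a position, and the values of the subterms of its defining terms. Its number of cells is linear in the length of the definition of $f$. A symbol calls only earlier symbols, so it has at most one frame on the stack. Hence a configuration consists of $O(\ell)$ cells. One step is computed by an $L$-term, and limited recursion gives the configuration after any number of steps.

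A call makes $\ell^{O(1)}$ steps and direct calls of its own. By induction on $i$, a call of the $i$-th symbol therefore returns within $\ell^{O(i)}\le x^{O(1)}$ steps, with a result independent of the stack below it. This statement has only bounded quantifiers. So evaluation is given by an $L$-term, and induction on the loop counter shows that it obeys Definition 7.

Quantifiers over argument tuples are bounded by $x^{O(1)}$. The inductions on symbols, terms and sequents in Lemmas 6–8 thus become bounded inductions on positions in the string. So **LSA** proves that there is a safe pair with $b\le K$, and that every sequent of $\pi$ holds in $M_{a,b}$ under the zero assignment. This is impossible for the empty sequent. ∎

The usual proof of Gödel's second theorem for a free-variable system substitutes a term into the consistency formula. It does not apply here, because the calculus is not closed under substitution.

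## 6 Finitely Many Further Axioms

One may hope that stronger axioms than $O$ make induction up to every term derivable. We show that finitely many never do.

**Theorem 5.** *Let $\mathcal A$ be a finite set of true quantifier-free sequents and $t(n)$ a term. Let $\mathcal B$ consist of the symbols of $\mathcal A$ and $t$ and all symbols on which they depend. Let $z\notin\mathcal B$ be defined by $z(0)=0$ and $z(s(y))=z(y)$. If $\mathbf{PRA}_v[\mathcal A]$ proves $\vdash z(t(n))=0$, then $t$ is bounded by an elementary function.*

*Proof.* By Lemma 4 there is a quantifier-free proof $\pi$. Give $0$, $s$ and the symbols in $\mathcal B$ their standard meaning. Let $f_1,\dots,f_k$ be the other symbols involved in $\pi$, in the order of their definitions; $z$ is among them.

Fix $r$ and evaluate the $R$ instances of $\pi$, subterms first. We call each request for a value $f_i(\vec x,y)$ a *query*, and answer it by the halving strategy familiar from Ehrenfeucht–Fraïssé games. Let $Q_i$, determined below, bound the number of queries to $f_i$.

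For each $i$ and $\vec x$ certain numbers are *marked* and have an *origin*. Initially only $0$ is marked, with origin $0$. Suppose the $j$-th query to $f_i$ is $(\vec x,y)$, and put $\rho_j=2^{Q_i-j}$. If a marked number lies within distance $\rho_j$ of $y$, then $y$ inherits its origin $o$. Otherwise $o=y-\rho_j$. We mark $y$ and answer $w_y$, where
$$w_o=\begin{cases}h(\vec x)&o=0\\1&o>0\end{cases}\qquad w_{m+1}=g(\vec x,m,w_m).$$
Here $h$ and $g$ are the defining terms of $f_i$. Evaluating them issues queries to earlier symbols.

Since $\rho_{j-1}=2\rho_j$, the triangle inequality gives the following invariants after the $j$-th query.

1. Marked numbers within distance $\rho_j$ have the same origin. In particular, inheritance at the next query is unambiguous.
2. The origin of a marked $y$ is $0$ or at most $y-\rho_j$.
3. A marked number exceeds its origin by at most $\rho_1+\dots+\rho_j<2^{Q_i}$.

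Let $c$ bound the lengths of the defining terms. By invariant 3 we can define, downwards from $i=k$,
$$Q_i=R+c\sum_{l>i}Q_l\,2^{Q_l}.$$
These bounds are elementary in $r$.

By invariant 1 and induction on $i$, a repeated query receives the same answer. So the answers define partial functions, which we extend arbitrarily to $\mathbb N$.

The instances of (1) in $\pi$ hold in this structure. For the base equation this is immediate. If $(\vec x,y+1)$ is queried, its origin is at most $y$ by invariant 2, so the answer is $g(\vec x,y,w_y)$. If the recursive term occurs on the right side of the equation, then $(\vec x,y)$ is queried too, and its answer is $w_y$ by invariant 1. The remaining axioms hold because $\mathcal B$ is interpreted in the standard way and equality is identity.

As in Lemma 7, all sequents of $\pi$ hold under assignments of numbers $\le r$. Hence the query $z(t(r))$ receives the answer $0$. Its origin must be $0$, since a positive origin gives the answer $1$. By invariant 3 we get $t(r)<2^{Q_i}$, where $z=f_i$. ∎

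Take for $t(n)$ a tower of $n$ twos. Then $\vdash z(t(n))=0$ is a theorem of PRA, and it has a quantifier-free proof schema over $Ax$: prove $\vdash z(m)=0$ by recursion and call it at $t(n)$. By Theorem 5 it has no proof in $\mathbf{PRA}_v[\mathcal A]$.

## 7 Conclusion

The terms in proof calls are a source of logical strength. When induction reaches only unquantified variables, true Horn axioms allow exactly the eventually periodic sets to be decided, and the single axiom $O$ allows exactly the linear-space sets. No finite set of true quantifier-free axioms recovers PRA. For quantifier-free schemata, the translation of [10] is repaired by admitting arbitrary terms in the conclusion of $ind$, which makes proofs closed under substitution.

Theorem 1 characterizes the provable clauses when all true Horn clauses are available. Over $Ax$ alone we have determined the decided relations, but not all provable clauses. We also leave open the exact strength obtained when $O$ is replaced by the predecessor axiom $\vdash x=0,\ x=s(p(x))$.
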